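# Limits of Decision-Sharing Gradient Tracking Over Directed Graphs With Different Constraint Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Projected gradient tracking is a *decision-sharing* method: each agent projects a linear combination of past gradients and of past decisions of itself and its in-neighbors. We establish two limits of this class for smooth strongly convex problems with different constraint sets on a strongly connected digraph. First, consider time-invariant methods with finite memory, tuned to the graph and the smoothness constant but not to the strong convexity modulus. One of them converges stably on all such problems if and only if the bidirectional edges connect all agents. Second, allow arbitrary time-varying coefficients. Over problems with bounded data and bounded Lagrange multipliers, the optimal dimension-free convergence exponent of the squared error is $2-2\vartheta/\pi$, where $\vartheta$ is an angle determined by the graph. On a directed ring of $n$ agents, the optimal rate is $\Theta(T^{-1-2/n})$. In this sense the known $O(1/T)$ rate can be improved on every digraph, but its exponent cannot be improved uniformly over digraphs.**

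***Index Terms*—Different constraint sets, directed graphs, distributed optimization, gradient tracking, lower bounds.**

## I. Introduction

Gradient tracking solves unconstrained strongly convex problems over directed graphs with a constant step-size [2]. Cheng, Liang, Fan, and Hong [1] showed that private constraints change this picture. In their two-agent counterexample, the solution is not a fixed point of projected gradient tracking for any constant step-size. With diminishing step-sizes and epochs, they obtained a squared error of $O(1/T)$ after $T$ iterations. This raises two questions. Could a better constant-parameter method, using the same information, avoid the failure? How much faster could any method using that information be?

On undirected graphs, primal-dual methods converge with constant step-sizes [3], [4]. On digraphs, more is known when agents send additional messages. The method of [5] uses a fixed step-size and circulates projection residuals. The method of [6] repeatedly averages dual information and achieves $O(1/k^2)$ with $O(k\ln k)$ communication rounds. These results do not tell whether the additional messages are needed.

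The closest negative results are the following. Gharesifard and Cortés [7] showed that one particular saddle-point flow is unstable on a particular digraph. Ryu [8] proved impossibility theorems for fixed-parameter splittings under restrictions on memory, with no communication graph. Alghunaim *et al.* [9] proved an $\Omega(1/T^2)$ bound on the objective gap for agent-specific nonsmooth terms, which holds already on complete graphs. Bounds for local affine constraints appear in [10]. To our knowledge, no earlier lower bound for this problem has an exponent that depends on the directions of the links.

This article answers both questions for decision-sharing methods, defined in Section II. The contributions are as follows.

1) We extend the counterexample of [1] from one recursion to all time-invariant finite-memory methods whose parameters do not depend on the strong convexity modulus. They all fail exactly on the digraphs that have no bidirectional spanning tree.
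2) For every strongly connected digraph, we prove a lower bound $\Omega(T^{-\beta})$ on problems with bounded multipliers, where $\beta\in(1,2]$ is a graph invariant. It allows arbitrary weights, step-sizes, momentum, and restarts. The basic hard sets have empty interior. Under either of two conditions on the method, they can be given interior.
3) We give a decision-sharing algorithm that attains every exponent below $\beta$, and $\beta$ itself on rings and layered rings. Hence the exponent of the lower bound is sharp.

Section II sets up the model, Section III states the results, and Section IV evaluates them on examples. Section V concludes. Proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notations

We write $\imath=\sqrt{-1}$ and identify $\mathbb C^k$ with $\mathbb R^{2k}$. The conjugate transpose is $w^{\mathsf H}$, the entrywise product is $\circ$, the all-ones vector is $\mathbf 1$, and $e_k$ is a coordinate vector. A matrix $L$ acts on stacked vectors as $L\otimes I_m$, and $\|\mathbf x\|_L^2=\langle L\mathbf x,\mathbf x\rangle$. The projection onto a closed convex set $\mathcal X$ is $P_{\mathcal X}$, and its normal cone at $x$ is $N_{\mathcal X}(x)$.

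### B. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $n\ge2$ agents. The set $\mathcal N_i$ consists of $i$ and its in-neighbors. An edge is *bidirectional* if its reverse is also an edge.

**Assumption 1:** $\mathcal G$ is strongly connected.

Let $\mathcal L$ be the space of real $n\times n$ matrices with $L\mathbf 1=L^\top\mathbf 1=0$ and $L_{ij}=0$ for $j\notin\mathcal N_i$. No signs are prescribed. We say that $L\in\mathcal L$ *has angle* $\theta\in[0,\pi/2)$ if

$$w^{\mathsf H}Lw\neq0\quad\text{and}\quad|\arg w^{\mathsf H}Lw|\le\theta\qquad\text{for all }w\in\mathbb C^n\setminus\mathbb C\mathbf 1 .$$

Define

$$\vartheta=\inf\{\theta:\text{some }L\in\mathcal L\text{ has angle }\theta\},\qquad \beta=2-\frac{2\vartheta}{\pi}.$$

For a fixed balanced Laplacian, the least angle is its essential phase [11]. Here we also optimize over signed weights.

The Laplacian of a directed $\ell$-cycle is normal with eigenvalues $1-e^{2\pi\imath k/\ell}$, so on that cycle it has angle $\pi/2-\pi/\ell$. Summing the Laplacians of all simple cycles of $\mathcal G$ gives

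$$\vartheta\le\frac\pi2-\frac\pi n,\qquad \cos\vartheta\ge\frac2n,\qquad 1+\frac2n\le\beta\le2. \tag{1}$$

### C. Problem Formulation

The agents seek the solution $x^*$ of

$$\min_{x\in\mathcal X_o}\ \sum_{i=1}^nf_i(x),\qquad \mathcal X_o=\bigcap_{i=1}^n\mathcal X_i\subseteq\mathbb R^m .$$

**Assumption 2:** Each $\mathcal X_i$ is compact and convex, and $\mathcal X_o\ne\emptyset$. On $\mathcal X_i$, the function $f_i$ is $\sigma$-strongly convex and has a $G_f$-Lipschitz gradient, where $0<\sigma\le G_f$.

**Assumption 3:** $\mathcal X_o$ has nonempty interior.

Assumptions 1–3 are the hypotheses of [1]. Put $\mathcal X=\prod_i\mathcal X_i$, $f(\mathbf x)=\sum_if_i(x_i)$, and $\mathbf x^*=\mathbf 1\otimes x^*$.

*Multipliers* are vectors $\nu_i\in N_{\mathcal X_i}(x^*)$ with $\sum_i(\nabla f_i(x^*)+\nu_i)=0$. Let $\Lambda$ be the least value of $\sum_i\|\nu_i\|$. If $\mathcal X_o$ contains a ball with center $x_o$ and radius $d_o$, then multipliers exist and $d_o\Lambda\le\langle\sum_i\nabla f_i(x^*),x_o-x^*\rangle$. For minimal multipliers, the blocks of $\boldsymbol\mu^*=-\nabla f(\mathbf x^*)-\boldsymbol\nu$ sum to zero, and

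$$\varphi(\mathbf x):=f(\mathbf x)-f(\mathbf x^*)+\langle\boldsymbol\mu^*,\mathbf x-\mathbf x^*\rangle\ge\frac\sigma2\|\mathbf x-\mathbf x^*\|^2\quad\text{on }\mathcal X. \tag{2}$$

**Definition 1:** A method is *decision-sharing* if $x_i(t)=P_{\mathcal X_i}(p_i(t))$ for $t\ge1$, where

$$p_i(t)=\sum_{\tau<t}\Big[\sum_{j\in\mathcal N_i}a_{ij}(t,\tau)\,x_j(\tau)-\sum_{j\in\mathcal V}c_{ij}(t,\tau)\,\nabla f_j(x_j(\tau))\Big].$$

The real coefficients may be chosen in any way, even with full knowledge of the problem. An *output* at time $T$ is any real linear combination of all agents' decisions and gradients up to time $T$. The *effective step-size* is $\alpha_i(t)=\sum_{j,\tau}c_{ij}(t,\tau)$.

Gradients may travel any distance at no cost, so every linear scheme for tracking these gradients is covered. The class contains both algorithms of [1], their constant-step version, and PG-EXTRA [3]. It does not contain the methods of [5] and [6].

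**Definition 2:** A *stationary* decision-sharing method is a recursion

$$\mathbf x(t)=P_{\mathcal X}(C\mathbf z(t)),\qquad \mathbf z(t+1)=A\mathbf z(t)+B\mathbf x(t)+E\nabla f(\mathbf x(t)) \tag{3}$$

with fixed real matrices of any finite size, such that $[CA^kB]_{ij}=0$ for all $k\ge0$ and $j\notin\mathcal N_i$. We take the realization to be minimal, so $(A,[B\ E])$ is controllable and $(C,A)$ is observable. The method *solves* a problem if it has a Lyapunov stable equilibrium such that $\mathbf x(t)\to\mathbf x^*$ from all sufficiently close initial states.

Minimality discards states that cannot be reached or have no effect. In gradient tracking, for instance, it enforces the usual conservation law for the sum of the trackers.

## III. Lower Bounds and Their Sharpness

### A. Counterexample

The standard cure for the bias found in [1] is to integrate the disagreement, as in [3] and [4]. With a balanced Laplacian $L$, let $\mathbf x(t)=P_{\mathcal X}(\mathbf p(t))$ and

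$$\begin{cases}\mathbf p(t+1)=\mathbf x(t)-\alpha\big[\nabla f(\mathbf x(t))+\mathbf h(t)+2L\mathbf x(t)\big]\\ \mathbf h(t+1)=\mathbf h(t)+L\mathbf x(t),\qquad \sum_ih_i(0)=0.\end{cases} \tag{4}$$

The equilibria are now correct, but they can be unstable. Take the directed triangle, with $(L\mathbf x)_i=x_i-x_{i-1}$. Let $\omega=e^{2\pi\imath/3}$ and $f_i=\frac{\epsilon^2}2\|x\|^2$. Let $\mathcal X_i\subset\mathbb C^2$ be the complex line spanned by $v_i=(1,\epsilon\omega^i)/\sqrt{1+\epsilon^2}$.

Trajectories of the form $x_i(t)=y(t)v_i$ have the characteristic equation

$$(\zeta-1)(\zeta-1+\alpha\epsilon^2+2\alpha\kappa)+\alpha\kappa=0,\qquad \kappa=\frac{\epsilon^2(1-\omega^{-1})}{1+\epsilon^2}.$$

One root is $1-\imath\sqrt{\alpha\kappa}+O(\epsilon^2)$. Since $\arg\kappa=\pi/6$, for each $\alpha>0$ this root lies outside the unit circle when $\epsilon$ is small. Nearly parallel constraints thus create arbitrarily slow modes whose phase is set by the direction of the cycle. The following results show that no decision-sharing design removes this effect.

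### B. Methods With Constant Parameters

**Theorem 1:** Under Assumption 1, the following are equivalent.

1) The bidirectional edges of $\mathcal G$ connect all agents.
2) Some stationary decision-sharing method solves every problem that satisfies Assumptions 2 and 3 with $G_f=1$ and some $\sigma>0$.

If 1) fails, every such method fails on a problem with $m\le3n$ and quadratic objectives. Its constraint sets are polytopes in $[-1,1]^m$ whose intersection contains a ball of radius $1/4$.

**Remark 1:** The new implication is 2) ⇒ 1). The converse uses the known recursion (4). The method may depend arbitrarily on $\mathcal G$, but the theorem says nothing about methods retuned for each $\sigma$. With diminishing step-sizes, convergence on digraphs needs no strong convexity at all [12].

### C. Methods With Arbitrary Parameters

**Theorem 2:** Under Assumption 1, for every $T\ge1$ there is a problem satisfying Assumption 2, with quadratic objectives and

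$$\sigma=\tfrac13,\quad G_f=3,\quad\|\nabla f_i(0)\|\le2,\quad 0\in\mathcal X_i\subseteq\{\|x\|\le4\},\quad\Lambda\le3n^{3/2},$$

such that every output $\hat x$ at time $T$ of every decision-sharing run from $\mathbf x(0)=0$ satisfies

$$\|\hat x-x^*\|^2\ge\frac1{400\,(|\mathcal E|\,T)^{\beta}}. \tag{5}$$

The dimension depends on $T$. For any given $M>0$, the problem can also be made to satisfy Assumption 3, if (5) is required only for one of the following classes of runs.

a) Runs whose coefficients, including those of the output, have modulus at most $M$. The interior radius then depends on $T$.

b) Runs with $\|p_i(t)-x_i(t)\|\le M\alpha_i(t)$ for all $i$ and $1\le t\le T$. The interior radius is then at least $1/[4(M+2n^{3/2})]$, independently of $T$.

**Remark 2:** An agent that knows an interior point $x_o$ of its set can publish $x_o+\epsilon v$ and thereby forward any vector $v$. For this reason, we do not claim (5) for unrestricted runs with a fixed interior radius.

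### D. A Matching Method With Epoch Scheme

Take $L\in\mathcal L$ with angle $\theta$, scaled so that $\|L\|\le1/3$. Put $\rho=1-2\theta/\pi$, $c=1+\tan\theta$, and $K=384c$. Define $b_l$ by $(1-q)^\rho=1-\sum_{l\ge1}b_lq^l$. Since $0<\rho\le1$, we have $b_l\ge0$ and $\sum_lb_l=1$.

**Algorithm 1:** Start with $\mathbf x_0\in\mathcal X$ and $N=\lceil8KG_f^2/\sigma^2\rceil$, and repeat the following epoch.

1. Set $\lambda=KN^{-\rho}$, $\alpha=K\lambda/(\sigma N)$, and $\mathbf m_0=\mathbf x_0$.
2. For $t=1,\dots,N$, compute
$$\mathbf m_t=\mathbf x_{t-1}+\frac1{1+\lambda}\sum_{l=1}^{t-1}b_l(\mathbf x_{t-l}-\mathbf x_{t-l-1}),$$
$$\mathbf x_t=P_{\mathcal X}\Big\{\mathbf m_t-\frac{L(\mathbf m_t+\mathbf x_{t-1}-\mathbf m_{t-1})+\alpha\nabla f(\mathbf x_{t-1})}{1+\lambda}\Big\}.$$
3. In one further round, replace $\mathbf x_0$ by the average of $\mathbf x_1,\dots,\mathbf x_N$ with weights proportional to $(1-1/N)^t$. Then double $N$.

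This is a decision-sharing method. Agents transmit only their decisions, but they store the history of the current epoch.

**Theorem 3:** Let Assumptions 1 and 2 hold, and suppose that multipliers exist, as they do under Assumption 3. After $T$ rounds of Algorithm 1, the current $\mathbf x_0$ satisfies

$$\|\mathbf x_0-\mathbf x^*\|^2\le C_0\,T^{-(2-2\theta/\pi)}.$$

The constant $C_0$ depends only on $L$, $\theta$, $\sigma$, $G_f$, and bounds on $\Lambda$, $\|\nabla f(\mathbf x^*)\|$, and the diameter of $\mathcal X$.

By Theorems 2 and 3, $\beta$ is the supremum of the exponents that decision-sharing methods can guarantee in terms of these quantities. If the infimum defining $\vartheta$ is attained, the optimal rate is $\Theta(T^{-\beta})$.

**Remark 3:** Several tools are borrowed. Theorem 1 uses Bristol's relative gain array [13]. Theorem 2 uses Schoenberg's exponentiation argument [14] and a Markov-type inequality at a corner, in the tradition of Szegő [15]. Conformal maps were applied to first-order complexity in [16] and [17]. Algorithm 1 combines the epochs of [1], the reflected step of [18], and Bode's idea of a constant-phase filter [19]. Its analysis uses a Zames–Falb multiplier [20].

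## IV. Examples

*Layered rings.* Split the agents into $\ell\ge3$ nonempty, cyclically ordered layers. Let each agent send to all agents of the next layer. The sum of the Laplacians of all $\ell$-cycles has angle $\pi/2-\pi/\ell$.

Conversely, take any $L\in\mathcal L$ and sum its entries over pairs of layers. The resulting $\ell\times\ell$ matrix has zero row and column sums and is supported on a ring. It is therefore a real multiple of the ring Laplacian. Testing with $w=e^{2\pi\imath k/\ell}$ on layer $k$ shows that no smaller angle is possible.

Hence the optimal rate is $\Theta(T^{-1-2/\ell})$. For the unbalanced four-agent graph with layer sizes $(1,1,2)$, it is $\Theta(T^{-5/3})$. For the directed $n$-ring, it is $\Theta(T^{-1-2/n})$. Theorem 1 rules out stationary methods on all these graphs.

*Relaying.* Suppose that decisions may be forwarded for $r$ hops on the directed $n$-ring. This amounts to adding edges. If $r<n/2$, no edge is bidirectional, so Theorem 1 still rules out stationary methods. If $n=r\ell$ with $\ell\ge3$, group $r$ consecutive agents into each layer. The converse argument above then gives $\beta\le1+2r/n$. Thus no fixed relay depth gives an exponent above one on all rings.

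## V. Conclusion

For decision-sharing methods with different constraint sets, the directions of the links determine two things. They decide whether a stationary method can work for all strong convexity moduli. They also fix the best convergence exponent under bounded multipliers, whose infimum over digraphs is the exponent one obtained in [1].

## Appendix

We first prove two lemmas for Theorem 2. One realizes $\vartheta$ by a configuration of lines, and the other bounds the rational functions that a method can generate on it. The three theorems are then proved in order.

### A. Technical Lemmas

**Lemma 1:** There are numbers $m_{ij}\in[0,1]$, $j\in\mathcal N_i$, with $m_{ii}=0$ and $\max m_{ij}=1$, that have the following property. For every $r\ge0$, some unit vectors $v_1(r),\dots,v_n(r)\in\mathbb C^n$ satisfy

$$v_i(r)^{\mathsf H}v_j(r)=\frac1{1+m_{ij}re^{\imath\vartheta}},\qquad j\in\mathcal N_i .$$

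*Proof:* If $\vartheta=0$, use the Gram matrix $(\mathbf 1\mathbf 1^\top+rI)/(1+r)$. Now let $\vartheta>0$.

For $L\in\mathcal L$, consider the Hermitian form $H_L(w)=-\operatorname{Im}(e^{-\imath\vartheta}w^{\mathsf H}Lw)$ on $\mathbf 1^\perp$. If it were positive definite, applying it to $w$ and $\bar w$ would give

$$\cos\vartheta\,|\operatorname{Im}w^{\mathsf H}Lw|<\sin\vartheta\,\operatorname{Re}w^{\mathsf H}Lw\qquad(0\ne w\perp\mathbf 1).$$

By compactness, $L$ would have an angle below $\vartheta$, which is impossible. So the real subspace $\{H_L\}$ misses the open cone of positive definite forms. Separation gives a Hermitian $W\succeq0$ with $W\ne0$, $W\mathbf 1=0$, and

$$\sum_{i,j}L_{ij}\operatorname{Im}(e^{-\imath\vartheta}W_{ij})=0\qquad\text{for all }L\in\mathcal L .$$

Within its sparsity pattern, $\mathcal L$ is defined by vanishing row and column sums. Hence there are real $a_i,a_j'$ with $\operatorname{Im}(e^{-\imath\vartheta}W_{ij})=a_i+a'_j$ for $j\in\mathcal N_i$.

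Since $\cos\vartheta>0$, we can choose $c_i\in\mathbb C$ with $\operatorname{Re}c_i=W_{ii}/2$ and $\operatorname{Im}(e^{-\imath\vartheta}c_i)=a_i$. From $\bar c_j=W_{jj}-c_j$ we get $\operatorname{Im}(e^{-\imath\vartheta}\bar c_j)=a'_j$.

Put $D_{ij}=c_i+\bar c_j-W_{ij}$. Then $D_{ii}=0$, and $D_{ij}=m_{ij}e^{\imath\vartheta}$ with real $m_{ij}$ for $j\in\mathcal N_i$. Moreover, $2\operatorname{Re}D_{ij}$ is the squared distance between the $i$th and $j$th Gram vectors of $W$, so $m_{ij}\ge0$. If all $m_{ij}$ vanished, connectivity would make $W$ a multiple of $\mathbf 1\mathbf 1^\top$, and hence zero. We may therefore rescale so that $\max m_{ij}=1$.

Finally,

$$\frac1{1+rD_{ij}}=\int_0^\infty e^{-s}\,e^{-src_i}\,e^{srW_{ij}}\,\overline{e^{-src_j}}\,ds .$$

By the Schur product theorem, this matrix is positive semidefinite. Its diagonal entries are one, so it is a Gram matrix of unit vectors. □

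Let $Q(z)=\prod(1+m_{ij}z)$, with one factor for each edge. Define the real vector spaces

$$\mathcal F_t=\{p/Q^t:\ p\text{ a real polynomial},\ \deg p\le t\deg Q\}.$$

**Lemma 2:** For each $T\ge1$, there are finitely many $r_k>0$ and $\gamma_k>0$, $k=1,\dots,J$, with $\sum_k\gamma_k=1$ and

$$R(0)^2\le324(|\mathcal E|T)^\beta\sum_{k}\gamma_k\min\{r_k,1\}\,|R(r_ke^{\imath\vartheta})|^2\qquad\text{for all }R\in\mathcal F_T .$$

*Proof:* Put $N=|\mathcal E|T$, and define a norm on $\mathcal F_T$ by

$$\|R\|^2=\sup_{r>0}\min\{r,1\}|R(re^{\imath\vartheta})|^2.$$

Since $R$ is real, the conjugate ray gives the same supremum. We bound $R$ on the circle $|z|=(2N)^{-\beta}$.

In the sector $|\arg z|\le\vartheta$, the function $R(z)^2z/(1+z)$ has no poles and is finite at infinity. On the boundary its modulus is at most $\|R\|^2$. By the maximum principle, $|R|^2\le(2N+1)^\beta\|R\|^2$ on the part of the circle inside this sector.

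The map $z=-s^\beta$ takes the half-plane $\operatorname{Re}s>0$ onto the complementary sector. The possible poles of $R(-s^\beta)$ in this half-plane are the points $s_{ij}=m_{ij}^{-1/\beta}\ge1$. Set

$$\Pi(s)=\prod_{m_{ij}>0}\Big(\frac{s_{ij}-s}{s_{ij}+s}\Big)^T,\qquad U(s)=R(-s^\beta)^2\,\Pi(s)^2\Big(\frac s{1+s}\Big)^\beta .$$

The function $U$ is analytic in the half-plane and continuous up to its boundary, including infinity. On the imaginary axis $|U|\le\|R\|^2$, so this bound holds throughout. For $|s|=1/(2N)$,

$$|\Pi(s)|\ge\Big(\frac{2N-1}{2N+1}\Big)^N\ge\frac13 .$$

Hence $|R|^2\le9(2N+1)^\beta\|R\|^2$ on the rest of the circle. As $R$ is analytic in $|z|<1$, we obtain $R(0)^2\le81N^\beta\|R\|^2$.

The dual unit ball of $\mathcal F_T$ is the closed convex hull of the functionals

$$R\mapsto\operatorname{Re}\big(\omega\sqrt{\min\{r,1\}}\,R(re^{\imath\vartheta})\big),\qquad|\omega|=1,\ r>0 .$$

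The functional $R\mapsto R(0)/(18N^{\beta/2})$ has norm at most $1/2$. It is an interior point of that finite-dimensional ball, and hence a finite convex combination of the displayed functionals. The Cauchy–Schwarz inequality completes the proof. □

### B. Proof of Theorem 1

Suppose that (3) solves all the polyhedral quadratic problems described in the theorem. We derive 1) in four steps.

*Step 1: Equilibria.* Let

$$\mathcal R=\{(x,\xi,g)\in(\mathbb R^n)^3:\ z=Az+Bx+Eg\ \text{ and }\ Cz=x+\xi\ \text{ for some }z\}.$$

At an equilibrium, each real coordinate of the decisions, projection residuals, and gradients forms a triple in $\mathcal R$. By controllability, the solutions $(z,x,g)$ of the first equation form a space of dimension $2n$. Thus $\dim\mathcal R\le2n$.

Consider the scalar problems $\mathcal X_i=[-1,1]$ and $f_i=\frac12(x-a)^2+g_ix$, where $|a|<1$ and $\sum_ig_i=0$. Their equilibria show that

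$$\mathbb R\mathbf 1\times\{0\}\times\mathbf 1^\perp\subseteq\mathcal R .$$

We claim that $(0,0,\mathbf 1)\notin\mathcal R$. Otherwise $(\mathbf 1,0,\mathbf 1)\in\mathcal R$. For $f_i=x^2/2$, every correct equilibrium would then have arbitrarily close equilibria with decisions $\epsilon\mathbf 1\neq0$, contrary to Definition 2.

Next take $f_i=\frac12x^2+x$, and replace only $\mathcal X_k$ by $[0,1]$. The solution is $0$, so $(0,-\alpha_ke_k,\mathbf 1)\in\mathcal R$ for some $\alpha_k\ge0$. By the claim, $\alpha_k>0$. We have now found $2n$ independent vectors in $\mathcal R$, and therefore

$$\mathcal R=\Big\{(x,\xi,g):\ x\in\mathbb R\mathbf 1,\ \ \sum_i\frac{\xi_i}{\alpha_i}+\frac1n\sum_ig_i=0\Big\}. \tag{6}$$

*Step 2: A family of polytopes.* Let $u_1,\dots,u_n\in\mathbb C^n$ be linearly independent unit vectors, and put $\Gamma_{ij}=u_i^{\mathsf H}u_j$. For $(y,s)\in\mathbb C^n\times\mathbb R^n$ and $0<\sigma\le1$, define

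$$\mathcal X_i=\{(y,s)\in[-1,1]^{3n}:\ |\operatorname{Re}u_i^{\mathsf H}y|\le s_i,\ |\operatorname{Im}u_i^{\mathsf H}y|\le s_i\},$$

$$f_i=\frac\sigma2\|y\|^2+\frac12\|s\|^2+\sum_ks_k .$$

The intersection contains the ball of radius $1/4$ about $(0,\frac12\mathbf 1)$, and the solution is the origin. The normal cone there is

$$N_{\mathcal X_i}(0)=\{(\eta_iu_i,-\tau_ie_i):\ |\operatorname{Re}\eta_i|+|\operatorname{Im}\eta_i|\le\tau_i\}.$$

At a correct equilibrium, (6) gives $\tau_i=\alpha_i$ and $\sum_i\eta_iu_i/\alpha_i=0$. Independence gives $\eta_i=0$. Agent $i$ therefore projects the point $(0,-\alpha_ie_i)$, which lies in the relative interior of the normal cone. Near this point, $P_{\mathcal X_i}$ equals the orthogonal projection onto $\{u_i^{\mathsf H}y=0,\ s_i=0\}$. So (3) is exactly affine near the equilibrium.

Define the rational matrices

$$Z_\sigma(\zeta)=I-C(\zeta I-A)^{-1}(B+\sigma E),\qquad Y_\sigma=Z_\sigma^{-1}.$$

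Let $|\zeta|>1$, with $\zeta I-A$ and $Z_\sigma(\zeta)$ invertible. Suppose that $(Y_\sigma(\zeta)\circ\Gamma)\eta=0$ for some $\eta\ne0$. Put

$$\xi_i=\eta_iu_i,\qquad \mathbf y=-Y_\sigma(\zeta)\boldsymbol\xi,\qquad\hat{\mathbf z}=(\zeta I-A)^{-1}(B+\sigma E)\mathbf y .$$

Then $u_i^{\mathsf H}y_i=0$ and $C\hat{\mathbf z}=\mathbf y+\boldsymbol\xi\ne0$. Adding $\epsilon\zeta^t\hat{\mathbf z}$ to the $y$-coordinates of the equilibrium gives a trajectory for as long as it stays in the affine region. This contradicts Lyapunov stability. Hence $\det(Y_\sigma(\zeta)\circ\Gamma)\ne0$. By diagonal scaling, this holds for every $\Gamma\succ0$.

Write $Z=Z_0$ and $Y=Y_0$. Let $\Omega$ be $\{|\zeta|>1\}$ without the eigenvalues of $A$ and the finitely many zeros of $\det Z$. Fix $w\in\mathbb C^n$ and $\tau>0$, and let $\sigma\to0$ and $\Gamma\to\mathbf 1\mathbf 1^\top+\tau ww^{\mathsf H}$. The determinants converge locally uniformly on $\Omega$. The limit is not identically zero, because $Y(\infty)=I$. With $D=\operatorname{diag}(w)$, Hurwitz's theorem gives $\det(Y+\tau DYD^{\mathsf H})\ne0$ on $\Omega$. Since $\tau>0$ is arbitrary,

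$$ZDYD^{\mathsf H}\ \text{ has no eigenvalue in }(-\infty,0)\ \text{ for any }\zeta\in\Omega. \tag{7}$$

*Step 3: Symmetry.* Put $\delta=\zeta-1$. All small $\delta$ with $\operatorname{Re}\delta>0$ give points of $\Omega$. Each eigenvalue branch in (7) that is not identically zero has a Puiseux expansion $a\delta^{-k}(1+o(1))$, with $a\ne0$ and $k$ rational.

As $\arg\delta$ ranges over $(-\pi/2,\pi/2)$, the argument of $a\delta^{-k}$ sweeps an open interval of length $|k|\pi$ centered at $\arg a$. If $k>2$, or if $k=2$ and $a\notin(0,\infty)$, this interval contains an odd multiple of $\pi$. The intermediate value theorem on a small arc then contradicts (7). Thus $\delta^2$ times each eigenvalue tends to a nonnegative real number.

The sum of the eigenvalues is $w^{\mathsf H}Sw$, where $S=Z\circ Y^\top$ is the relative gain array. So $\delta^2w^{\mathsf H}Sw$ has a real limit for every complex $w$. By polarization, $\delta^2S$ tends to a Hermitian matrix $S_0$. Taking $\delta$ real shows that $S_0$ is real, and hence symmetric.

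By Definition 2, $Z_{ij}=0$ for $j\notin\mathcal N_i$. Together with symmetry, this gives

$$[S_0]_{ij}=0\quad\text{unless $i=j$ or $i,j$ are joined by a bidirectional edge.} \tag{8}$$

*Step 4: Connectivity.* From now on, let $\zeta\downarrow1$ along the reals. We use the following fact:

$$x_k\to x\ \text{ and }\ -Z(\zeta_k)x_k\to\xi\quad\Longrightarrow\quad(x,\xi,0)\in\mathcal R. \tag{9}$$

To see it, put $z_k=(\zeta_kI-A)^{-1}Bx_k$. Both $(\zeta_kI-A)z_k$ and $Cz_k$ converge. By observability, $I-A$ stacked on $C$ has full column rank. Thus $z_k$ converges, and its limit proves (9).

Apply (9) to the column $Ye_j$, for which $ZYe_j=e_j$. If this column were bounded along a sequence, (6) would give $1/\alpha_j=0$. Hence $\|Ye_j\|\to\infty$. Applying (9) to $Ye_j/\|Ye_j\|$ shows that its only possible limit points are $\pm\mathbf 1/\sqrt n$. So every entry of the rational matrix $Y$ has a pole at $\zeta=1$.

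It follows that $\delta Z_{ij}=\delta^2S_{ij}/(\delta Y_{ji})$ has a finite limit $L_{ij}$, which vanishes whenever $[S_0]_{ij}=0$. Thus $Z=L/\delta+O(1)$. By (8), $L$ is block diagonal with respect to the components of the bidirectional graph. Applying $\delta Z$ to $Ye_j/\|Ye_j\|$ and passing to a limit point gives $L\mathbf 1=0$.

Let $\chi$ be the indicator vector of one component. Then $L\chi=0$, so $Z\chi$ converges. By (9) and (6), $\chi\in\mathbb R\mathbf 1$. Hence there is only one component, which is 1).

*The converse.* Use (4) with the symmetric Laplacian $L$ of the bidirectional graph and $\alpha=1/(1+\|L\|)$. On the state space $\mathbb R^n\times\mathbf 1^\perp$, this is a minimal realization of the form (3). It has an equilibrium with $\mathbf h=\boldsymbol\mu^*$ and decisions $\mathbf x^*$.

Write $\tilde{\mathbf x}=\mathbf x-\mathbf x^*$, $\tilde{\mathbf h}=\mathbf h-\boldsymbol\mu^*$, and $\Delta=\mathbf x(t+1)-\mathbf x(t)$. The projection inequality, smoothness, convexity, and (2) give

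$$\|\tilde{\mathbf x}(t)\|^2-(1+\alpha\sigma)\|\tilde{\mathbf x}(t+1)\|^2-(1-\alpha)\|\Delta\|^2\ge2\alpha\langle\tilde{\mathbf h}(t+1)+L\mathbf x(t),\tilde{\mathbf x}(t+1)\rangle .$$

With $L^\dagger$ the pseudoinverse, the right side equals

$$\alpha\big(\|\tilde{\mathbf h}(t+2)\|_{L^\dagger}^2-\|\tilde{\mathbf h}(t+1)\|_{L^\dagger}^2+\|\mathbf x(t)\|_L^2-\|\Delta\|_L^2\big).$$

Therefore $V(t)=\|\tilde{\mathbf x}(t)\|^2+\alpha\|\tilde{\mathbf h}(t+1)\|^2_{L^\dagger}$ satisfies $V(t+1)\le V(t)-\alpha\sigma\|\tilde{\mathbf x}(t+1)\|^2$. This gives stability, and $\mathbf x(t)\to\mathbf x^*$ from every initial state. □

### C. Proof of Theorem 2

*The problem.* Take $r_k,\gamma_k$ from Lemma 2. Put $r_0=0$, $a_0=1$, and $a_k=\sqrt{\gamma_k\min\{r_k,1\}}$ for $k\ge1$. Then $\|a\|^2\le2$. Write $z_k=r_ke^{\imath\vartheta}$.

Using Lemma 1, define isometries $U_i:\mathbb C^{J+1}\to(\mathbb C^n)^{J+1}$ by $U_iy=(y_kv_i(r_k))_{k=0}^J$. Let

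$$\mathcal X_i=\{(y,U_iy):\|y\|\le2\},\qquad f_i(y,u)=\tfrac12\|y-a\|^2+\tfrac12\|u-U_iy\|^2 .$$

The Hessians lie between $I/3$ and $3I$. On $\mathcal X_i$, the gradient is $(y-a,0)$.

Choose an edge with $m_{pq}=1$, and put $d_k=v_p(r_k)-v_q(r_k)$. For $k\ge1$,

$$\|d_k\|^2=2\operatorname{Re}\frac{z_k}{1+z_k}\ge\frac{2r_k\cos\vartheta}{1+r_k}\ge\min\{r_k,1\}\cos\vartheta>0 .$$

So $y_k=0$ on $\mathcal X_o$ for all $k\ge1$. The vectors $v_i(0)$ coincide, and hence the solution has $y^*=e_0$.

To bound $\Lambda$, let $\eta_0=0$ and $\eta_k=na_kd_k/\|d_k\|^2$ for $k\ge1$. Set $\nu_p=(U_p^{\mathsf H}\eta,-\eta)$, $\nu_q=(-U_q^{\mathsf H}\eta,\eta)$, and all other $\nu_i=0$. Each $\nu_i$ is orthogonal to $\mathcal X_i$, and

$$\nu_p+\nu_q=(n(a-e_0),0)=-\sum_i\nabla f_i(x^*).$$

By (1), $\|\eta\|^2\le n^2/\cos\vartheta\le n^3/2$. Thus $\sum_i\|\nu_i\|\le2\sqrt2\|\eta\|\le2n^{3/2}$.

*The error.* Let $\mathcal Y_t=\{(a_kR(z_k))_{k=0}^J:R\in\mathcal F_t\}$. These real spaces increase with $t$ and contain $a$. For $j\in\mathcal N_i$, the map $U_i^{\mathsf H}U_j$ multiplies coordinate $k$ by $1/(1+m_{ij}z_k)$. It therefore sends $\mathcal Y_t$ into $\mathcal Y_{t+1}$.

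The $y$-part of $P_{\mathcal X_i}(y,u)$ is a real multiple of $y+U_i^{\mathsf H}u$. By induction, all decisions and gradients at time $t$ have their $y$-parts in $\mathcal Y_t$. The $y$-part of any output is thus given by some $R\in\mathcal F_T$. With $H=324(|\mathcal E|T)^\beta$, Lemma 2 yields

$$\|\hat x-x^*\|^2\ge(R(0)-1)^2+\sum_{k\ge1}a_k^2|R(z_k)|^2\ge(R(0)-1)^2+\frac{R(0)^2}{H}\ge\frac1{1+H}. \tag{10}$$

This is strictly stronger than (5).

*Case a).* Replace each $\mathcal X_i$ by its closed $\delta$-neighborhood, where $\delta\le1$. Assumption 3 now holds. Let $x^\delta$ and $\nu_i^\delta$ be the new solution and multipliers. Normality gives

$$\langle\nu_i^\delta,x^\delta-x^*\rangle\ge\delta\|\nu_i^\delta\|,\qquad\langle\nu_i,x^\delta-x^*\rangle\le\delta\|\nu_i\|.$$

Subtracting, summing over $i$, and using strong convexity, we get

$$\frac n3\|x^\delta-x^*\|^2+\delta\sum_i\|\nu_i^\delta\|\le\delta\sum_i\|\nu_i\| .$$

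So the multiplier bound persists, and $x^\delta\to x^*$ as $\delta\to0$.

Given a run on the new problem, replay its coefficients on the original problem. The two projection maps differ by at most $\delta$ and are nonexpansive, and the gradients are Lipschitz. By induction, the outputs differ by at most $C(M,T,n)\delta$. For small $\delta$, (10) implies (5).

*Case b).* Put $M'=M+2n^{3/2}$, and add one coordinate:

$$\mathcal X_i'=\{(x,s):M'\operatorname{dist}(x,\mathcal X_i)\le s\le1\},\qquad f_i'=f_i+s+s^2/2 .$$

Each $\mathcal X_i'$ contains the ball of radius $1/(4M')$ about $(0,\frac12)$. Observe that

$$\nu\in N_{\mathcal X_i}(x)\ \text{ and }\ \|\nu\|\le M'\alpha\quad\Longrightarrow\quad(\nu,-\alpha)\in N_{\mathcal X_i'}(x,0). \tag{11}$$

Hence the solution is $(x^*,0)$, with multipliers $(\nu_i,-1)$ of total norm at most $3n^{3/2}$.

Suppose that all earlier decisions have $s=0$. The next point to be projected is then $(p,-\alpha)$, where $\alpha=\alpha_i(t)\ge0$. By the hypothesis on the run, its projection $(x,s)$ satisfies $\|p-x\|\le M\alpha$ and $s\le M\alpha$. Therefore

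$$\operatorname{dist}(p,\mathcal X_i)\le M\alpha+M\alpha/M'\le M'\alpha .$$

By (11), the projection equals $(P_{\mathcal X_i}(p),0)$. By induction, the $x$-part of the run is a run on the original problem, and (10) applies. □

### D. Proof of Theorem 3

Since $L$ has rank $n-1$ and $L^\top\mathbf 1=0$, we can write $\boldsymbol\mu^*=L\mathbf y^*$ with $\mathbf y^*=L^\dagger\boldsymbol\mu^*$. Applying the angle condition to $\mathbf x+\imath\mathbf y$ and rescaling bounds the skew part of $L$ by $\tan\theta\,\|\mathbf x\|_L\|\mathbf y\|_L$. Hence

$$|\langle L\mathbf x,\mathbf y\rangle|\le c\,\|\mathbf x\|_L\|\mathbf y\|_L. \tag{12}$$

Fix an epoch. For the analysis, continue its recursion to all $t\ge1$, and set $\mathbf x_t=\mathbf x_0$ for $t<0$. Put $\epsilon=1/N$, write $\Delta a_t=a_t-a_{t-1}$, and define the mean

$$\mathcal M a=\epsilon\sum_{t\ge1}(1-\epsilon)^{t-1}a_t .$$

For bounded sequences that are constant on $t\le0$,

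$$\mathcal M[\Delta a]=\epsilon(\mathcal Ma-a_0),\qquad\mathcal M\Big[a_t-\sum_lb_la_{t-l}\Big]=\epsilon^\rho(\mathcal Ma-a_0). \tag{13}$$

Note that $\epsilon^\rho=\lambda/K$. Let $\tilde{\mathbf x}_t=\mathbf x_t-\mathbf x^*$, $\varphi_t=\varphi(\mathbf x_t)$, and

$$\mathbf d_t=\mathbf x_t-\sum_lb_l\mathbf x_{t-l},\qquad\mathbf u_t=\mathbf d_t+\lambda\tilde{\mathbf x}_t,$$

$$\mathbf e_t=L(\mathbf x_t-\mathbf m_t)+\alpha[\nabla f(\mathbf x_t)-\nabla f(\mathbf x^*)].$$

These sequences are bounded, and $\Delta\mathbf u_t=(1+\lambda)(\mathbf x_t-\mathbf m_t)$. The update says that, for some $\mathbf n_t\in N_{\mathcal X}(\mathbf x_t)$,

$$[\alpha\nabla\varphi(\mathbf x_t)+\mathbf n_t]+L(\tilde{\mathbf x}_t-\alpha\mathbf y^*)+[\Delta\mathbf u_t-\Delta\mathbf e_t]=0 .$$

Take the inner product with $\mathbf u_t$ and apply $\mathcal M$. This gives $I_1+I_2+I_3=0$, with one term for each summand.

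*First term.* Convexity and normality give

$$\langle\alpha\nabla\varphi(\mathbf x_t)+\mathbf n_t,\mathbf u_t\rangle\ge\alpha\Big(\varphi_t-\sum_lb_l\varphi_{t-l}+\lambda\varphi_t\Big).$$

By (13), $I_1\ge\alpha\lambda(\mathcal M\varphi-\varphi_0/K)$.

*Second term.* Let $F(q)=\sum_{t\ge1}(\mathbf x_t-\mathbf x_0)q^t$. The generating function of $\mathbf d_t$ is $(1-q)^\rho F(q)$. By Parseval's identity, $\mathcal M\langle L(\mathbf x_t-\mathbf x_0),\mathbf d_t\rangle$ is a positive multiple of the average of

$$\operatorname{Re}\big[\,\overline{(1-q)^\rho}\,F(q)^{\mathsf H}LF(q)\big]$$

over $|q|=\sqrt{1-\epsilon}$. This is nonnegative, because $\rho\pi/2+\theta=\pi/2$.

Put $P^2=\mathcal M\|\tilde{\mathbf x}\|_L^2$, $a=\|\tilde{\mathbf x}_0\|_L$, and $b=\alpha\|\mathbf y^*\|_L$. Using (12), (13), and $c/K\le1/4$, we obtain

$$I_2\ge\lambda\Big[P^2-cbP-\frac cK(a+b)(P+a)\Big]\ge\lambda\Big[\frac{P^2}2-\frac{2c}Ka^2-2c^2b^2\Big].$$

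*Third term.* Summation by parts using (13) gives

$$I_3=\frac\epsilon2\big(\mathcal M\|\mathbf u\|^2-\|\mathbf u_0\|^2\big)+\frac12\mathcal M\|\Delta\mathbf u\|^2-\epsilon\mathcal M\langle\mathbf e,\mathbf u\rangle+\epsilon\langle\mathbf e_0,\mathbf u_0\rangle+\mathcal M\langle\mathbf e_{t-1},\Delta\mathbf u_t\rangle .$$

Monotonicity of $\nabla f$ gives $\langle\mathbf e_0,\mathbf u_0\rangle\ge0$. By Young's inequality,

$$I_3\ge\frac14\mathcal M\|\Delta\mathbf u\|^2-\mathcal M\|\mathbf e\|^2-\frac\epsilon2\|\mathbf u_0\|^2-\epsilon\|\mathbf e_0\|^2 .$$

Also, $\|\mathbf e_t\|^2\le\frac29\|\Delta\mathbf u_t\|^2+2\alpha^2G_f^2\|\tilde{\mathbf x}_t\|^2$. With (2) and $N\ge8KG_f^2/\sigma^2$, this yields

$$I_3\ge-\frac{4\alpha^2G_f^2}\sigma\mathcal M\varphi-\frac\epsilon\sigma(\lambda^2+2\alpha^2G_f^2)\varphi_0\ge-\alpha\lambda\Big(\frac{\mathcal M\varphi}2+\frac{2\varphi_0}K\Big).$$

*Combining the epochs.* Let $V_\alpha(\mathbf x)=\|\mathbf x-\mathbf x^*\|_L^2+\alpha\varphi(\mathbf x)$, which is convex and nonnegative on $\mathcal X$. Adding the three bounds gives

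$$\mathcal M[V_\alpha(\mathbf x_t)]\le\frac{6c}KV_\alpha(\mathbf x_0)+4c^2\alpha^2\|\mathbf y^*\|_L^2 .$$

The first $N$ weights of $\mathcal M$ sum to at least $1/2$. So the next starting point $\mathbf x_0^+$ satisfies

$$V_\alpha(\mathbf x_0^+)\le\tfrac1{32}V_\alpha(\mathbf x_0)+8c^2\alpha^2\|\mathbf y^*\|_L^2 .$$

The next step-size lies in $[\alpha/4,\alpha]$. Hence the ratio $r=V_\alpha(\mathbf x_0)/\alpha^2$ obeys

$$r^+\le r/2+128c^2\|\mathbf y^*\|_L^2 .$$

It therefore stays bounded in terms of the quantities listed in the theorem. By (2),

$$\|\mathbf x_0-\mathbf x^*\|^2\le\frac{2r\alpha}\sigma=\frac{2rK^2}{\sigma^2}\,N^{-(1+\rho)} .$$

At round $T$, the current epoch has length $N\ge T/4$. Since $1+\rho=2-2\theta/\pi$, the theorem follows. □
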